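# Rare-event rates of maximum likelihood Markov transition models

Claude

*Autonomous unpublished manuscript*

Markov transition models (MTMs) estimate the slow timescales of a molecule by fitting a nonnegative mixture to its symmetrized transition density. The misfit can be far larger than the transition probabilities to be predicted, so it is unclear whether a maximum of the likelihood has the right rates. We show that this depends on the basis. Suppose that a reversible process, sampled in equilibrium, has $m$ metastable sets with populations bounded below and small escape probabilities $\gamma$, and that its remaining eigenvalues are bounded by a small $\eta$. Then the maximum likelihood model with $m$ unconstrained nonnegative basis functions reproduces every slow timescale with *relative* error $O(\eta^{1/2}+\gamma^{1/4})$, uniformly in the dimension and the barrier heights. The exponent of $\eta$ is optimal, and the bound is stable under a small loss of likelihood. Gaussian bases behave differently. For Brownian dynamics in a symmetric double well, at fixed lag time and low temperature, the activation energy fitted with any fixed number of Gaussians is bounded independently of the true barrier. With two Gaussians, the timescale is wrong by an exponentially large factor for all barrier heights but at most one.

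## I. INTRODUCTION

The long-time behavior of a molecular dynamics simulation is encoded in a few eigenvalues of its propagator. These differ from one by amounts that are exponentially small in the barrier heights, and the differences determine the rates. A kinetic model must therefore get each difference right in relative terms.

For Markov state models (MSMs), the error is controlled by the approximation of eigenfunctions by step functions [1–3]. The relative error of a rate typically decays like the inverse lag time [4], which was one motivation for models with overlapping states [5]. The variational approach [6] admits arbitrary basis functions and has a developed error theory [7], but its output need not be a nonnegative transition density. Reduced Markov chains with error bounds can also be constructed from the exact dynamics [8,9]. None of these results covers a mixture fitted by likelihood.

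Wu and Noé [10] introduced MTMs, which are valid reversible Markov processes with computable eigenpairs, and fitted them with Gaussian basis functions (GMTMs). They observed that the timescales converge with far fewer basis functions than for MSMs. Later versions learn the basis with neural networks [11,12]. The available guarantees concern universal approximation [10,12], the error of the transition matrix for chains of low rank [13], and one-sided spectral bounds for hard state assignments [14]. Bounds in terms of relative entropy [15] require a misfit that is small compared with the rate. This is not the regime of interest, since a small model ignores the fast motion inside the wells and its misfit does not vanish as the barriers grow.

In the present paper, we show that a fit with free basis functions nevertheless recovers all slow rates, provided that their number matches the number of metastable sets (Theorem 1). To our knowledge, this is the first relative error bound for such a fit that is uniform in the barrier heights. We then show that no fixed number of Gaussians has this property (Theorem 2). All proofs not given in the main text are in the supplementary material below.

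## II. SYMMETRIZED PROPAGATORS AND TRANSITION MODELS

Let $\{x_t\}$ be a stationary, ergodic and reversible Markov process on a Borel set $\Omega\subset\mathbb R^d$, possibly finite, with stationary distribution $\pi$. Fix a lag time $\tau$. We assume that $(X,Y)=(x_t,x_{t+\tau})$ has a square integrable density $p(x,y)$ with respect to $\pi\otimes\pi$. This is the symmetrized transition density of Ref. 10 after all wave functions have been divided by $\sqrt\pi$.

Unless stated otherwise, integrals and norms refer to $\pi$. Kernels $p,s,k$ define operators $P,S,K$ on $L^2(\pi)$. The eigenvalues $1=\lambda_1>\lambda_2\ge\dots$ of $P$ give the gaps $g_j=1-\lambda_j$ and the implied timescales $t_j=-\tau/\log\lambda_j$.

An *MTM of order $m$* is a kernel

$$s(x,y)=\chi(x)^\top W\chi(y),\qquad \|S\|=1, \tag{1}$$

where $\chi_1,\dots,\chi_m\in L^2(\pi)$ are nonnegative and $W$ is symmetric and nonnegative. We write $\hat g_j$ and $\hat t_j$ for its gaps and timescales. It is a *GMTM* if the functions $\chi_i\sqrt\pi$ are Gaussians, with $\pi$ read as a Lebesgue density.

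The likelihood of a trajectory is a product of values of $s$, times two boundary factors [10]. Up to a constant, the log-likelihood per step of a long trajectory is therefore

$$L(s)=\iint p\log s. \tag{2}$$

Let $L^*$ be the supremum of $L$ over all MTMs of order $m$. We call $\sigma(s)=L^*-L(s)$ the *deficit* of $s$. It is measured from the best model of order $m$, and can be much smaller than the misfit to $p$.

We compare kernels through the forms

$$\mathcal E_s(f)=\langle f,(1-S)f\rangle,$$

whose min–max values are the gaps. The form $\mathcal E_p$ is the Dirichlet form of the process.

## III. MODELS WITH FREE BASIS FUNCTIONS

### A. Accuracy of the slow rates

We make the following assumption of metastability.

**(M)** There is a partition $A_1,\dots,A_m$ of $\Omega$ with $\pi(A_i)\ge\pi_*>0$ and $\Pr(Y\notin A_i\mid X\in A_i)\le\gamma$. All eigenvalues of $P$ other than the $m$ largest have modulus at most $\eta$.

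In continuous time we can take $\eta=e^{-\tau/t_{m+1}}$. The estimator does not know the partition. We write $c$ and $C$ for positive constants that depend only on $\pi_*$ and may change from line to line. Note that $m\le1/\pi_*$.

**Theorem 1.** *Assume (M) with $\delta=\eta^{1/2}+\gamma^{1/4}\le c$. The likelihood has a maximizer among MTMs of order $m$. Every maximizer has stationary distribution $\pi$ and satisfies*

$$\left|\hat t_j/t_j-1\right|\le C\delta,\qquad j=2,\dots,m. \tag{3}$$

*More generally, every MTM $s$ of order $m$ with deficit $\sigma\le\gamma$ satisfies*

$$\left|\sqrt{\mathcal E_s(f)}-\sqrt{\mathcal E_p(f)}\right|\le C\left(\delta\sqrt{\mathcal E_p(f)}+\sqrt\sigma\,\|f\|\right) \tag{4}$$

*for all $f\in L^2(\pi)$, and hence $|\sqrt{\hat g_j}-\sqrt{g_j}|\le C(\delta\sqrt{g_j}+\sqrt\sigma)$.*

*Proof.* See supplementary material, Secs. A–D. □

No smoothness is assumed, and the ratios between the slow rates are arbitrary. For $\sigma=0$, (4) says that model and process are spectrally similar in the sense of Ref. 16. By the Dirichlet principle, the capacities between all pairs of sets then also have relative error $O(\delta)$.

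The reason is an inequality that holds at a likelihood maximum $k$: the ratio $p/k$ is a substochastic kernel. It holds at every configuration, however rarely visited. We use it to turn an absolute error bound into a relative one.

### B. Finite samples

**Corollary 1.** *Assume (M) with $\delta\le c$. Let $\mathcal M$ be a fixed finite family of MTMs of order $m$ with smallest deficit $\sigma_0<\infty$. Suppose that $|\log(s/s')|\le\Lambda$ for all $s,s'\in\mathcal M$, where $\Lambda\ge1$. Let $\hat s$ maximize $\sum_i\log s(X_i,Y_i)$ over $\mathcal M$, for $n$ independent copies of $(X,Y)$. Then, with probability at least $1-e^{-u}$,*

$$\sigma(\hat s)\le2\sigma_0+C\left(\sqrt{\gamma\nu}+\nu\right),\qquad \nu=\Lambda^2(\log|\mathcal M|+u)/n. \tag{5}$$

*Proof.* See supplementary material, Sec. E. □

If $g_2$ is comparable to $\gamma$ and $\sigma_0\ll\gamma$, the rates are thus accurate once $n\gamma$, the order of the number of observed transitions, is large compared with $\Lambda^2\log|\mathcal M|$.

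## IV. GAUSSIAN MARKOV TRANSITION MODELS

Consider the Brownian dynamics

$$\mathrm dx_t=-\nabla V(x_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t \tag{6}$$

on the line. We call $V$ a *double well of height $H$* if it is an even polynomial whose only critical points are two minima with $V(\pm1)=0$ and $V''(\pm1)=1$, and a nondegenerate maximum $V(0)=H$. Every $H>0$ occurs. The Arrhenius law [17] states that $\beta^{-1}\log t_2\to H$ as $\beta\to\infty$.

**Theorem 2.** *Fix $\tau>0$ and $m\ge2$. There is a finite $H_*=H_*(m,\tau)$, equal to $1/2$ if $m=2$, with the following property. Let $V$ be a double well of any height $H$. For each $\beta$, choose a GMTM of order $m$ whose log-likelihood is within $o(1)$ of the supremum over such GMTMs as $\beta\to\infty$. Then*

$$\limsup_{\beta\to\infty}\beta^{-1}\log\hat t_2\le H_*. \tag{7}$$

*If in addition $m=2$, $H<1/2$, and $W$ maximizes the likelihood for the chosen Gaussians, then*

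$$\liminf_{\beta\to\infty}\beta^{-1}\log\hat t_2>H. \tag{8}$$

*Proof.* See supplementary material, Sec. F. □

Both parts apply to maximum likelihood GMTMs. The likelihood places every Gaussian at the bottom of a well, and the tails then produce transitions that nonnegative weights cannot remove. The value $1/2$ is the height at which the harmonic approximations of the two wells cross, as in Marcus theory [18].

*Remark 1.* The potential $(x^2-1)^2/8$ has $H=1/8$, so two Gaussians overestimate its timescale exponentially. A longer fitted timescale is therefore not evidence of a better GMTM. Theorem 2 is a low-temperature statement and does not conflict with the numerical results of Ref. 10.

## V. APPLICATIONS

### A. Diffusion at low temperature

Let $V$ in (6) be a double well, or a Morse function on a torus whose $m$ local minima all have the same energy. Choose sets $A_i$ that each contain one minimum in their interior. As $\beta\to\infty$, their populations have positive limits and $\gamma\to0$. The harmonic approximation [19] gives $1/t_{m+1}\ge\kappa$ for some $\kappa>0$ independent of large $\beta$. For every sufficiently large fixed $\tau$, Theorem 1 gives

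$$\limsup_{\beta\to\infty}\left|\hat t_j/t_j-1\right|\le Ce^{-\kappa\tau/2},\qquad j=2,\dots,m.$$

The free basis thus gives the exact activation energies, and prefactors whose error decays exponentially with the lag time.

The misfit does not tend to zero. Inside a well, the rescaled pair $(X,Y)$ becomes a correlated Gaussian pair, while the model makes its entries asymptotically independent.

### B. Comparison with Markov state models

Take two wells $\pm$, each of probability $(1-a)/2$, and $2n$ transition states, each of probability $a/(2n)$. Label the latter by the midpoints $u$ of $2n$ equal cells of $[-1,1]$. State $u$ jumps to $\pm$ at rate $(1\pm u)/2$, and detailed balance fixes the reverse rates.

As $a\to0$, we have $\eta\to e^{-\tau}$ and $g_2\le(1+o(1))a\tau$. The normalized slow eigenfunction $r$ satisfies $r(u)\to u$. Grouping $2n$ points of spacing $1/n$ into $n$ groups leaves a mean squared error of at least $1/(4n^2)$. Hence $r$ has squared distance at least $(1+o(1))a/(4n^2)$ from all functions with $n$ values.

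Write the normalized second eigenfunction of an MSM with $n$ bins as $\theta r+h$, with $h\perp r$. Then $\hat g_2\ge g_2+(1-\eta-g_2)\|h\|^2$. Every such MSM therefore has

$$\liminf_{a\to0}\ \hat g_2/g_2\ge1+\frac{1-e^{-\tau}}{4n^2\tau}.$$

For large $\tau$, two free basis functions give an error of at most $Ce^{-\tau/2}$. To match this on the whole family, an MSM needs at least $c\,e^{\tau/4}/\sqrt\tau$ bins.

### C. Limits of the error bound

Two finite discrete-time chains, analyzed in supplementary material, Sec. G, show the following.

1. For $m=3$ and $\gamma\to0$, the ratio $\hat t_2/t_2$ can tend to $1+\sqrt{\eta/2}+O(\eta)$. The exponent of $\eta$ in Theorem 1 is optimal.
2. For $m=2$ and any small $\eta$, the maximum likelihood model of order *three* can underestimate $t_2$ by an arbitrarily large factor as $\gamma\to0$. The order in Theorem 1 cannot be increased.

## VI. CONCLUSIONS

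Under (M), an MTM with one free basis function per metastable set has the right slow rates, even when it describes the fast motion poorly. A fixed number of Gaussians does not have this property, and adding free components can destroy it.

Three questions remain open:

1. Short trajectories started out of equilibrium, which our analysis does not cover.
2. Slow states of very small population, which (M) excludes.
3. Sharp sampling errors for a single long trajectory. Corollary 1 requires independent pairs and a finite family.

## SUPPLEMENTARY MATERIAL

In Secs. A–C, $p$ may be any nonnegative, symmetric, square integrable kernel with $P1=1$.

### A. Likelihood maximizers

Call $k(x,y)=\xi(x)^\top M\xi(y)$ *balanced* if $\xi(x)$ is a probability vector, $M$ is symmetric and nonnegative, $w_i=\int\xi_i>0$, and $Mw=\mathbf 1$. Then $K1=1$, so $k$ is an MTM with stationary distribution $\pi$. This is the form used in Ref. 12. Its *model law* is the law of $(X,I,J,Y)$ with density $\xi_i(x)M_{ij}\xi_j(y)$, with expectation $\mathbb E_k$.

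Let $q=\sum a_{ij}$, where $a_{ij}=\chi_i(x)W_{ij}\chi_j(y)$ as in (1), but with $\chi_i$ only integrable. Suppose that $z=\iint q\le1$ and $L(q)>-\infty$. Every MTM has $z=\langle1,S1\rangle\le1$.

The *data law* of $q$ has density $p\,a_{ij}/q$, with probability $\mathbb P$ and expectation $\mathbb E$. The expectation-maximization update $q^+=\sum a^+_{ij}$ is the balanced model with

$$\xi_i(x)=\mathbb P(I=i\mid X=x),\qquad w_iM_{ij}w_j=\mathbb P(I=i,J=j).$$

Labels of probability zero are omitted. The next two lemmas adapt standard facts on alternating minimization [20] and mixture likelihoods [21].

**Lemma 1.** *We have*

$$L(q^+)-L(q)\ge\sum_{ij}\left\|\sqrt{a^+_{ij}}-\sqrt{a_{ij}}\right\|^2+1-z\ge\left\|\sqrt{q^+}-\sqrt q\right\|^2+1-z.$$

*Proof.* By Jensen's inequality, the left side is at least $\mathbb E\log(a^+_{IJ}/a_{IJ})$. The logarithm is a sum of functions of $(X,I)$, $(I,J)$ and $(J,Y)$, each with integrable negative part. These pairs have the same distributions under the model law of $q^+$. The expectation therefore equals $\sum\iint a^+_{ij}\log(a^+_{ij}/a_{ij})$. Now use $u\log(u/v)\ge(\sqrt u-\sqrt v)^2+u-v$, and then the triangle inequality in $\mathbb R^{m\times m}$. □

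A balanced $k$ with $L(k)>-\infty$ is *critical* if:

- (i) its data law and its model law give the same distributions to $(X,I)$, $(I,J)$ and $(J,Y)$;
- (ii) the operator $R$ with kernel $p/k$ satisfies $R1\le1$.

By the Schur test, (ii) implies $\|R\|\le1$.

**Lemma 2.** *A maximizer exists, and every maximizer has a critical representation.*

*Proof.* Consider the probability measures $\sum C_{ij}\mu_i\otimes\mu_j$, with $(C_{ij})$ symmetric and nonnegative and with $\mu_i$ probability measures on the closure of $\Omega$ in $\mathbb R^d\cup\{\infty\}$. They form a weakly compact set that contains all balanced models. By lower semicontinuity, one of them minimizes the relative entropy of the law of $(X,Y)$ with respect to it.

Replace its $\mu_i$ by their absolutely continuous parts. This gives a kernel $q$ with $z\le1$ whose likelihood is at least that of every balanced model. By Lemma 1, $q^+$ is a maximizer.

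For any maximizer, Lemma 1 gives $a^+_{ij}=a_{ij}$, so it is balanced and satisfies (i). For bounded $h\ge0$, replace $\xi$ by $\xi+\theta hw$. The kernel becomes $k+\theta(h(x)+h(y))+\theta^2h(x)h(y)$, of mass $(1+\theta\int h)^2$. After division by this mass, its likelihood is at most $L^*$ by Lemma 1. Letting $\theta\downarrow0$ and using Fatou's lemma gives $\int h\,R1\le\int h$, which is (ii). □

### B. Localization

Let $E$ be the orthogonal projection onto the span of the $1_{A_i}$. Its kernel $e$ equals $1/\pi(A_i)$ on $A_i\times A_i$ and vanishes outside $\Gamma=\bigcup_iA_i\times A_i$. We have $\|Ef\|\le C\int|f|$. Define

$$\ell(s)=\operatorname{tr}E(1-S)=\sum_i\frac{\mathcal E_s(1_{A_i})}{\pi(A_i)},\qquad \Delta(p)=\|P-E\|+\sqrt{\ell(p)}.$$

**Lemma 3.** *Let $S$ be a compact self-adjoint contraction with at most $m$ eigenvalues outside $[-\eta,\eta]$, where $\eta\le1/2$. Suppose that $\ell=\ell(s)<1/4$. Then there are exactly $m$ such eigenvalues, and their sum is at least $m-\ell$. Their spectral projection $\Pi$ satisfies $\operatorname{tr}E(1-\Pi)\le2\ell$, and $\|S-E\|\le\eta+3\sqrt\ell$.*

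*Proof.* The first two claims follow from the min–max principle on the range of $E$. Since $1-S\ge(1-\Pi)/2$, we get $\operatorname{tr}E(1-\Pi)\le2\ell$. Hence $\|E-\Pi\|_{\rm HS}^2\le4\ell$. Finally, $\|S-\Pi\|\le\max(\eta,\ell)$. □

Under (M), we have $\ell(p)\le m\gamma$ and $\Delta(p)\le C\delta^2$. For MTMs of order $m$, the lemma applies with $\eta=0$.

**Lemma 4.** *If $\Delta=\Delta(p)\le1/2$, every balanced $k$ of order $m$ satisfies $\ell(k)\le C(\Delta+\sigma(k))$.*

*Proof.* Compare $k$ with the MTM $k_0=(1-\theta)e+\theta$, which has order $m$. Let $\gamma'=\iint_{\Gamma^c}p\le\Delta^2$. We have

$$\log(k/k_0)\le\begin{cases}k/e-1-\log(1-\theta)&\text{on }\Gamma,\\ 2\sqrt k+\log(1/\theta)&\text{on }\Gamma^c.\end{cases}$$

The trace norm of $K$ is at most $m$. Hence $\iint pk\le m$, and

$$\iint_\Gamma pk/e=\sum_i\pi(A_i)\operatorname{tr}(1_{A_i}K1_{A_i}P)\le\iint_\Gamma k+m\Delta.$$

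It follows that

$$-\sigma(k)\le L(k)-L(k_0)\le-\iint_{\Gamma^c}k+\gamma'+m\Delta-\log(1-\theta)+2\sqrt{m\gamma'}+\gamma'\log(1/\theta).$$

Take $\theta=\Delta$, or let $\theta\downarrow0$ if $\Delta=0$. Then use $\ell(k)\le\pi_*^{-1}\iint_{\Gamma^c}k$. □

For balanced $k$, put $B_{ij}=\langle\xi_i,\xi_j\rangle$. Define the stochastic matrices $T_{ij}=M_{ij}w_j$, $G_{ij}=B_{ij}/w_i$ and $N=TG=MB$.

**Lemma 5.** *If $\ell=\ell(k)\le c$, then the diagonal entries of $T$, $G$ and $N$ are at least $1-2\ell$. Moreover,*

$$\langle\xi_i,K\xi_i\rangle\ge(1-6\ell)w_i,\qquad w_i\ge c,\qquad M_{ii}\ge1/2,\qquad M_{ij}\le C.$$

*Proof.* By Lemma 3, there are $m$ labels and $\operatorname{tr}N=\operatorname{tr}K\ge m-\ell$. On $\ell^2(w)$, the matrices $T$ and $G$ are self-adjoint contractions, and $G$ is positive semidefinite. Hence $\operatorname{tr}G\ge\operatorname{tr}N$ and $\operatorname{tr}T\ge\operatorname{tr}N-\operatorname{tr}(1-G)$. This gives the diagonal bounds.

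Next, $\langle\xi_i,K\xi_i\rangle\ge M_{ii}B_{ii}^2=w_iT_{ii}G_{ii}^2$. Since $\|K-E\|\le3\sqrt\ell$ and $\|\xi_i\|^2\le w_i$, we obtain $w_i/2\le\|E\xi_i\|^2\le Cw_i^2$. The bounds on $M_{ij}=T_{ij}/w_j$ follow. □

### C. From absolute to relative error

**Proposition 1.** *Let $k$ be critical of order $m$, with $\ell=\ell(k)\le c$. Put $\epsilon=\|P-E\|+\sqrt\ell$. Then, for all $f$,*

$$|\mathcal E_p(f)-\mathcal E_k(f)|\le C\sqrt\epsilon\,\mathcal E_k(f).$$

*Proof. Step 1: the model form.* Put

$$D=\mathcal E_k(f),\quad b_i=\mathbb E_k[f(X)\mid I=i],\quad f_0=b^\top\xi,\quad h=f-f_0,\quad u=f_0(X)-b_I.$$

Under the model law, $f(X)$ and $f(Y)$ are independent given $(I,J)$, with means $b_I$ and $b_J$. Also $\mathbb E_k[u\mid X]=0$. Therefore

$$D=\|h\|^2+\mathbb E_ku^2+\tfrac12\mathbb E_k(b_I-b_J)^2. \tag{9}$$

Since $\sum B_{jl}(b_j-b_l)^2=2\mathbb E_ku^2$ and $N=TG$, this gives $\sum w_iN_{il}(b_i-b_l)^2\le4D$.

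Put $\alpha_i=(M\xi)_i\le C$ and $d_i=|f_0-b_i|\le\sum_l\xi_l|b_l-b_i|$. Note that $\int\alpha_i\xi_l=N_{il}$. The Cauchy–Schwarz inequality and Lemma 5 yield

$$\int\alpha_id_i^2\le CD,\qquad \int\alpha_id_i\le C\sqrt{\ell D},\qquad \sum_jM_{ij}|b_j-b_i|\le C\sqrt{\ell D}. \tag{10}$$

*Step 2: conditional means.* Let $U=f_0(Y)-b_I$ and $U'=b_J-b_I$. We claim that, under both laws, their conditional means given $(X,I)$ have mean squares at most $C\epsilon D$.

Given $X=x$ and $I=i$, the pair $(J,Y)$ has density $M_{ij}\xi_j(y)$ under the model law. By (i), it has density $(p/k)(x,y)M_{ij}\xi_j(y)$ under the data law. Thus (10) and $R1\le1$ settle every case except $U$ under the data law. For that case we must prove

$$\int\xi_i\,[R(\alpha_id_i)]^2\le C\epsilon D. \tag{11}$$

Let $\omega(x,y)=\xi(x)\cdot\xi(y)\in[0,1]$. Split $R=R_0+R_1$, with kernels $\omega p/k$ and $r_1=(1-\omega)p/k$. Since $k\ge\omega/2$, the first kernel is at most $2p$. By (10),

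$$\|R_0(\alpha_id_i)\|\le2\|P-E\|\,\|\alpha_id_i\|+C\int\alpha_id_i\le C\epsilon\sqrt D.$$

For $R_1$, let $P'$ have kernel $(1-\omega)p$, and put $\psi_i=\sqrt{\alpha_i}\,d_i$. Expand the square as an integral over $y$ and $y'$, and restrict it by symmetry to $\alpha_i(y')\le\alpha_i(y)$. On this set $\alpha_i(y')\le\sqrt{\alpha_i(y)\alpha_i(y')}$. Also $\xi_i(x)\alpha_i(y)\le k(x,y)$. Hence

$$\begin{aligned}\xi_i(x)[R_1(\alpha_id_i)(x)]^2&\le2\iint_{\alpha_i(y')\le\alpha_i(y)}\xi_i(x)\alpha_i(y)r_1(x,y)\,r_1(x,y')\,\alpha_i(y')d_i(y)d_i(y')\\&\le2\,(P'\psi_i)(x)\,(R\psi_i)(x).\end{aligned}$$

The integral over $x$ is at most $2\|P'\|\,\|\psi_i\|^2\le C\|P'\|D$.

We have $P'=P-\sum_i\xi_iP\xi_i$. The map $Q\mapsto\sum_i\xi_iQ\xi_i$ is a contraction in operator norm, because $\sum\xi_i^2\le1$. Thus

$$\|P'\|\le2\|P-K\|+\|(1-\omega)k\|_{L^2(\pi\otimes\pi)}.$$

The first term is at most $C\epsilon$ by Lemma 3. By Lemma 5, the square of the second is at most

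$$C\iint(1-\omega)k=C\Big(1-\sum_i\langle\xi_i,K\xi_i\rangle\Big)\le C\ell.$$

This proves (11).

*Step 3: comparison.* By (i), the difference $\mathbb E-\mathbb E_k$ vanishes on functions of $(X,I)$, $(I,J)$ or $(J,Y)$. By symmetry, it takes the same value on $b_If_0(Y)$ and $b_Jf_0(X)$. Expanding the products therefore gives

$$\langle f,(P-K)f\rangle=(\mathbb E-\mathbb E_k)\big[u(U+U')+2h(X)U\big]+\langle h,(P-K)h\rangle.$$

Both $u$ and $h(X)$ are functions of $(X,I)$, with mean squares at most $D$ by (9). By Step 2, the first term is at most $C\sqrt\epsilon\,D$ in modulus. The second is at most $C\epsilon D$. □

### D. Proof of Theorem 1

Let $\Delta(p)\le c$, and let $k$ be a maximizer. Lemma 4 gives $\ell(k)\le C\Delta(p)$. Proposition 1 then gives $\mathcal E_k\le2\mathcal E_p$, so $\ell(k)\le2\ell(p)$. A second application of the proposition yields

$$|\mathcal E_k(f)-\mathcal E_p(f)|\le C\sqrt{\Delta(p)}\,\mathcal E_p(f). \tag{12}$$

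Since $g_m\le m\gamma$, the min–max principle gives (3). For (4) we need one more lemma.

**Lemma 6.** *Let $k$ and $s$ be MTMs of order $m$, with $k$ balanced and $\ell(k)\le c$. Suppose that $\|\sqrt s-\sqrt k\|^2\le\sigma$ and $\mathcal E_s(1)\le\sigma$, where $\sigma\le c$. Then, for $\|f\|=1$,*

$$|\mathcal E_s(f)-\mathcal E_k(f)|\le C\left(\sqrt{\ell(k)}\,\mathcal E_k(f)+\sqrt{\sigma\mathcal E_k(f)}+\sigma\right).$$

*Proof.* First let $|f|\le1$, without normalization. Write

$$\mathcal E_s(f)=D_s(f)+\langle f^2,1-S1\rangle,\qquad D_s(f)=\tfrac12\iint s(x,y)(f(x)-f(y))^2.$$

Minkowski's inequality gives $|\sqrt{D_s(f)}-\sqrt{\mathcal E_k(f)}|\le\sqrt{2\sigma}$. For $r>0$, the functions $F_\pm=\sqrt{r+1\pm f^2}$ are $r^{-1/2}$-Lipschitz functions of $f$. Hence

$$0\le\mathcal E_s(F_\pm)\le D_s(f)/r+(r+1)\sigma\pm\langle f^2,1-S1\rangle.$$

Optimizing over $r$, we obtain

$$|\mathcal E_s(f)-\mathcal E_k(f)|\le C\left(\sqrt{\sigma\mathcal E_k(f)}+\sigma\right),\qquad |f|\le1. \tag{13}$$

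In particular $\ell(s)\le C(\ell(k)+\sigma)$, and Lemma 3 gives $\|S-K\|\le C\sqrt{\ell(k)+\sigma}$.

Let $\varrho(x)=\int|s(x,\cdot)-k(x,\cdot)|$. Where $S1\le2$, we have $\varrho(x)^2\le6\|\sqrt{s(x,\cdot)}-\sqrt{k(x,\cdot)}\|^2$. Elsewhere, $\varrho\le3(S1-1)$. Since $\|1-S1\|^2\le2\mathcal E_s(1)$, it follows that

$$\|(S-K)f\|\le\|\varrho\|\le C\sqrt\sigma,\qquad |f|\le1. \tag{14}$$

Now let $\|f\|=1$, and write $f=Kf+h$. Then $|Kf|\le C$, $\mathcal E_k(Kf)\le\mathcal E_k(f)$ and $\|h\|^2\le2\mathcal E_k(f)$. Expand $\langle f,(S-K)f\rangle$. Bound its three terms by (13), by (14), and by the bound on $\|S-K\|$. □

Let $s$ have deficit $\sigma\le\gamma$, and put $k=s^+$. By Lemma 1, $\sigma(k)\le\sigma$ and $\|\sqrt s-\sqrt k\|^2+\mathcal E_s(1)\le\sigma$. By Lemma 4, $\ell(k)\le C\delta^2$.

We now regard $p_1=(p+k)/2$ as new data. It satisfies $\Delta(p_1)\le C(\delta^2+\sqrt{\ell(k)})$. Let $k_1$ maximize the likelihood for $p_1$. Comparing it with $k$ gives

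$$\left\|\sqrt k-\sqrt{k_1}\right\|^2\le\iint k\log(k/k_1)\le L(k_1)-L(k)\le\sigma.$$

For $\|f\|=1$, write $a=\mathcal E_p(f)$ and $b=\mathcal E_k(f)$. Apply (12) to $p_1$, whose form is $(a+b)/2$, and apply Lemma 6 to $k$ and $k_1$. We obtain

$$|a-b|\le C\left(\sqrt{\Delta(p_1)}\,(a+b)+\sqrt{\ell(k)}\,b+\sqrt{\sigma b}+\sigma\right). \tag{15}$$

For small $\delta$, this implies $b\le C(a+\sigma)$. Hence $\ell(k)\le C\gamma$ and $\Delta(p_1)\le C\delta^2$. Insert these bounds in (15), and apply Lemma 6 to $k$ and $s$:

$$|\mathcal E_s(f)-a|\le C(\delta a+\sqrt{\sigma a}+\sigma).$$

If $a>\sigma$, division by $\sqrt a$ gives (4). Otherwise both forms are at most $C\sigma$, and (4) again holds. The bound on the gaps follows by min–max. □

### E. Proof of Corollary 1

Every MTM of order $m$ satisfies $\ell(s)\le C(\gamma+\sigma(s))$. For small deficits, this is (4) with $\gamma$ replaced by $\max(\gamma,\sigma(s))$. Otherwise it follows from $\ell(s)\le2m$.

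We claim that $\iint p\min(1,(s-e)^2)\le C\ell(s)$. We may assume $\ell(s)<1/4$. Write

$$S-E=E(S-E)+(1-E)(S-E)E+(1-E)S(1-E).$$

The first kernel is $\sum_i1_{A_i}(x)\psi_i(y)$, with $\|\psi_i\|^2\le C\ell(s)$ by Lemma 3. Its square therefore has $p$-integral at most $C\ell(s)$. The second kernel has the same form with $x$ and $y$ exchanged. The third is $\sum_j\hat\lambda_j\varphi_j(x)\varphi_j(y)$, where $\sum\|\varphi_j\|^2=\operatorname{tr}(1-E)\Pi\le2\ell(s)$. Its modulus has $p$-integral at most $2\ell(s)$. This proves the claim.

Let $s_0\in\mathcal M$ have deficit $\sigma_0$. Since $e\ge1$ on $\Gamma$,

$$\log^2(s/s_0)\le C\Lambda^2\left[1_{\Gamma^c}+\min(1,(s-e)^2)+\min(1,(s_0-e)^2)\right].$$

Thus $\log(s/s_0)(X,Y)$ has mean $\sigma_0-\sigma(s)$ and variance at most $C\Lambda^2(\gamma+\sigma(s))$. Bernstein's inequality and a union bound give, with the stated probability,

$$\sigma(\hat s)-\sigma_0\le C\sqrt{(\gamma+\sigma(\hat s))\nu}+C\nu.$$

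This implies (5). □

### F. Proof of Theorem 2

Here norms refer to Lebesgue measure. We take Gaussians $\chi_i$ of unit norm, with overlaps $B_{ij}=\langle\chi_i,\chi_j\rangle$. Then $WB$ has spectral radius one, $W_{ij}\le\langle\chi_i,S\chi_j\rangle\le1$, and

$$L(s)=\mathbb E\log\frac{s(X,Y)}{\sqrt{\pi(X)\pi(Y)}}.$$

The ratio inside the logarithm has expectation at most $m^2$. The positive part of the logarithm is therefore uniformly integrable over all models and all $\beta$.

Every sequence of normalized Gaussians has a subsequence that either converges to a Gaussian or *degenerates*, meaning that it tends to zero locally uniformly away from one point. By Fatou's lemma, the limit superior of $L$ along such a subsequence is at most its value for the kernel formed by the surviving Gaussians. That kernel has spectral radius at most one.

*Step 1: the harmonic problem.* Let $F(n)$ be the supremum of $L$ over GMTMs of order $n$ for the Ornstein–Uhlenbeck process $\mathrm du=-u\,\mathrm dt+\sqrt2\,\mathrm dB$ at lag $\tau$. Put $F(0)=-\infty$. By the preceding paragraph, $F(n)$ is attained. We claim that $F(n+1)>F(n)$.

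Suppose not. Let $s$ be a maximizer of order $n\ge1$, with normalized positive leading eigenfunction $\phi$. Let $\rho$ be the joint density of the harmonic pair and $\pi_0$ its marginal. Adding a small multiple of $\chi(x)\chi_j(y)+\chi_j(x)\chi(y)$ and renormalizing cannot increase $L$, for any Gaussian $\chi$. The leading eigenvalue is simple, so

$$\iint(\rho/s)\,\chi(x)\chi_j(y)\le\langle\chi,\phi\rangle\langle\chi_j,\phi\rangle.$$

Letting $\chi$ concentrate gives $\int(\rho/s)(x,y)\chi_j(y)\,\mathrm dy\le\phi(x)\langle\chi_j,\phi\rangle$ almost everywhere. Multiply by $(W\chi(x))_j$ and sum over $j$. This gives $\pi_0\le\phi^2$, and equality follows because both sides integrate to one.

Now $\phi=S\phi$ is a positive combination of the Gaussians whose rows of $W$ are nonzero. Distinct Gaussians are linearly independent, so all of these equal $\sqrt{\pi_0}$. Hence $s(x,y)=\sqrt{\pi_0(x)\pi_0(y)}$.

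Finally, add a small multiple of $\chi(x)\chi(y)$, with $\chi\ne\sqrt{\pi_0}$. The derivative of $L$ is the lag-$\tau$ autocovariance of $\chi/\sqrt{\pi_0}$. This is strictly positive, a contradiction.

Consequently no Gaussian can degenerate along a sequence of maximizers. The variances of the densities $\chi_i^2$, over all maximizers of order less than $m$, have a positive infimum $v_*$. For $m=2$, the only such maximizer is $\chi=\sqrt{\pi_0}$, so $v_*=1$. Define $H_*=1/(2v_*)$.

*Step 2: low temperature.* In the coordinates $u=\sqrt\beta(x\mp1)$, each well carries probability tending to $1/2$, and the pair converges to the harmonic pair.

Pass to a subsequence along which $W$ converges and each Gaussian converges or degenerates in both coordinate systems. No Gaussian converges in both. Let $m_\pm$ count those that converge at $\pm1$ and have a nonzero row in the corresponding limiting block of $W$. Then

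$$\limsup L\le\log2+\tfrac12[F(m_-)+F(m_+)]. \tag{16}$$

Conversely, the right side is asymptotically attainable whenever $m_\pm\ge1$ and $m_-+m_+=m$. To see this, place harmonic maximizers in the wells, add $\theta>0$ to all weights, and renormalize. The negative part of the log-likelihood is bounded by $\log(1/\theta)$ plus a quadratic function of the rescaled distances to the nearest wells. It is thus uniformly integrable. Let $\beta\to\infty$ and then $\theta\to0$.

Since $F$ is strictly increasing, our models must have $m_-+m_+=m$, and both limiting blocks must be harmonic maximizers. Hence every row of $W$ has an entry bounded away from zero, and

$$\min_{ij}B_{ij}\ge e^{-\beta(H_*+o(1))}.$$

Here we used that Gaussians in opposite wells, with rescaled variances $v$ and $v'$, have overlap $e^{-\beta(1+o(1))/(v+v')}$.

All entries of $N=WB$ therefore obey a lower bound of the same form. Let $b$ be its positive right eigenvector. The stochastic matrix $N_{ij}b_j/b_i$ has the same eigenvalues as $N$, and its column with the largest $b_j$ also obeys that bound. Doeblin's inequality gives $\hat g_2\ge e^{-\beta(H_*+o(1))}$. This proves (7).

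*Step 3: two Gaussians.* Label the Gaussians from left to right. By Step 2, $W_{11},W_{22}\to1$ and $B_{12}=e^{-\beta(1/2+o(1))}$. Also $W_{12}\to0$, because the spectral radius is one. Locally uniformly in $x$,

$$\log(\chi_2/\chi_1)(x)=\beta(x+o(1)).$$

Put $c_i=\langle\chi_i,\phi\rangle$. Optimality of the weights gives $\mathbb P(I=i,J=j)=W_{ij}c_ic_j$ under the data law. The diagonal equations imply $c_i^2\to1/2$. Since $b=Wc$ satisfies $Nb=b$,

$$\hat g_2=2-\operatorname{tr}N=N_{12}b_2/b_1+N_{21}b_1/b_2\sim2(W_{12}+B_{12}). \tag{17}$$

It remains to bound $W_{12}$. Let $Z=\min(-X,Y)$. On bounded sets,

$$\mathbb P(I=1,J=2\mid X,Y)/W_{12}\le\min\left(1/W_{12},\,e^{\beta(Z+o(1))}\right). \tag{18}$$

If $W_{12}>0$, the expectation of the left side is $c_1c_2\to1/2$.

Stationary paths on $[0,\tau]$ satisfy a large deviation principle [17] with speed $\beta$ and good rate function $V(\varphi_0)+\frac14\int_0^\tau(\dot\varphi+V'(\varphi))^2$. For any intermediate time $t$, this equals

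$$V(\varphi_t)+\tfrac14\int_0^t(\dot\varphi-V'(\varphi))^2+\tfrac14\int_t^\tau(\dot\varphi+V'(\varphi))^2.$$

A path with $Z\ge H/2$ passes through the rest point $0$ and then leaves it, so its cost exceeds $H$. The infimum over this closed set of paths is attained. Hence, for some $\zeta>0$, some large $x_*$ and all large $\beta$,

$$\Pr\big(Z\ge H/2\ \text{ or }\ \max(|X|,|Y|)>x_*\big)\le e^{-\beta(H+2\zeta)}. \tag{19}$$

Choose $r\in(0,1)$ with $V(r)>H/2$. A path with $Z>-r$ visits $[-r,r]$, which has probability at most $e^{-\beta(V(r)+o(1))}$.

Suppose that $W_{12}>e^{-\beta(H+\zeta)}$ along a subsequence. The event in (19) contributes at most $e^{-\beta\zeta}$ to the expectation of the left side of (18). Outside that event, the region $Z>-r$ contributes at most $e^{\beta(H/2-V(r)+o(1))}$, and the region $Z\le-r$ at most $e^{-\beta(r+o(1))}$. All three terms tend to zero, a contradiction.

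Thus $W_{12}\le e^{-\beta(H+\zeta)}$ for large $\beta$. For $H<1/2$, (17) now gives (8). □

### G. The two examples

In both examples, the rare states have probability $a\to0$ and the wells share the rest equally. Detailed balance fixes the transitions from wells to rare states, and the wells otherwise stay put.

**1. The exponent of $\eta$.** Take wells $1,2,3$ and rare states $u,v$. Fix a small $r>0$, and put $\theta=r^2/2$ and $r'=1-r-\theta$. From $u$, the chain moves to $1,2,v$ with probabilities $r',r,\theta$. From $v$, it moves to $3,2,u$ with the same probabilities. Then $\eta\to\theta$. Minimizing the Dirichlet form over functions that are odd under the reflection gives

$$g_2\sim3ar'(r+2\theta)/(1+\theta).$$

For a maximizer, $\ell(k)\to0$ by Sec. D. By Lemma 5, after relabeling, $\xi_j(i)\to\delta_{ij}$ on the wells and $M$ tends to three times the identity. The inequality $R1\le1$ gives $k\ge\theta$ on the support of $p$. Hence $\langle\xi_i,R\xi_j\rangle\to0$ and $R\alpha_j(i)\to0$ for $i\ne j$.

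By (i), these quantities equal $w_iw_j$ if $M_{ij}>0$, and $1$ if $\xi_j(i)>0$. For small $a$, it follows that $M$ is diagonal and $\xi_j(i)=\delta_{ij}$. Condition (i) now reads

$$\xi(u)=(r',r,0)+\theta\rho,\qquad \xi(v)=(0,r,r')+\theta\rho,$$

where $\rho$ is the probability vector proportional to $\xi_i(u)\xi_i(v)/w_i$. Thus $\rho_1\le\rho_1\theta w_2/(r^2w_1)$, which forces $\rho_1=0$. Likewise $\rho_3=0$.

Therefore $B_{12}=B_{23}=ar'(r+\theta)$ and $B_{13}=0$. This gives $\hat g_2\sim3ar'(r+\theta)$, and

$$\frac{\hat t_2}{t_2}\to\frac{r+2\theta}{(r+\theta)(1+\theta)}=1+\sqrt{\theta/2}+O(\theta).$$

**2. One component too many.** Take wells $1,2$ and rare states $1',2'$. From $i'$, the chain moves to $i$ with probability $1-\eta$. It moves to the other rare state with probability $\eta\theta$, where $0<\theta<1$, and otherwise stays. The fast eigenvalues tend to $\eta$ and $\eta(1-2\theta)$. Adding resistances in series gives $g_2\sim a\,g(\theta)$, where

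$$g(\theta)=4\Big/\left(\frac2{1-\eta}+\frac1{\eta\theta}\right).$$

Let $\mathsf P$ and $\mathsf Q$ be the joint probability matrices of the chain and of a maximizer of order three. The latter minimizes the sum of the nonnegative terms $\mathsf P\log(\mathsf P/\mathsf Q)-\mathsf P+\mathsf Q$.

On the rare block, the unique best nonnegative rank-one approximation of $\mathsf P/a$ is the product of its marginals, which is the constant $\eta/2$. Let $d_0$ be its divergence. Using one component for this block and one for each pair $\{i,i'\}$ gives a total divergence of $ad_0+o(a)$.

Hence $\mathsf Q-\mathsf P\to0$, so two labels have weights bounded below. Since the marginal of $\mathsf Q$ is $\pi$, every term involving one of these labels contributes $O(a^2)$ to the rare block. That block of $\mathsf Q/a$ is thus asymptotically of rank one.

It follows that the block tends to $\eta/2$ and that all other terms of the divergence are $o(a)$. Up to $o(a)$, the off-diagonal entries of $\mathsf Q$ are those of the chain with $\theta=1/2$. Therefore $\hat t_2/t_2\to g(\theta)/g(1/2)$, which tends to zero with $\theta$.

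## References

[1] J.-H. Prinz *et al.*, J. Chem. Phys. **134**, 174105 (2011).

[2] M. Sarich, F. Noé, and C. Schütte, Multiscale Model. Simul. **8**, 1154 (2010).

[3] N. Djurdjevac, M. Sarich, and C. Schütte, Multiscale Model. Simul. **10**, 61 (2012).

[4] J.-H. Prinz, J. D. Chodera, and F. Noé, Phys. Rev. X **4**, 011020 (2014).

[5] F. Noé, H. Wu, J.-H. Prinz, and N. Plattner, J. Chem. Phys. **139**, 184114 (2013).

[6] F. Noé and F. Nüske, Multiscale Model. Simul. **11**, 635 (2013).

[7] R. J. Webber, E. H. Thiede, D. Dow, A. R. Dinner, and J. Weare, SIAM J. Math. Data Sci. **3**, 225 (2021).

[8] N. Berglund, arXiv:2303.12624.

[9] M. Fornace and M. Lindsey, arXiv:2506.22918.

[10] H. Wu and F. Noé, J. Chem. Phys. **142**, 084104 (2015).

[11] H. Wu, A. Mardt, L. Pasquali, and F. Noé, Adv. Neural Inf. Process. Syst. **31** (2018).

[12] A. Mardt, L. Pasquali, F. Noé, and H. Wu, arXiv:1912.07392.

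[13] Z. Zhu, X. Li, M. Wang, and A. Zhang, arXiv:1907.00113.

[14] R. M. Polzin, I. Klebanov, N. Nüsken, and P. Koltai, arXiv:2308.07663.

[15] P. Dupuis, M. A. Katsoulakis, Y. Pantazis, and P. Plecháč, SIAM/ASA J. Uncertain. Quantif. **4**, 80 (2016).

[16] D. A. Spielman and S.-H. Teng, SIAM J. Comput. **40**, 981 (2011).

[17] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. (Springer, 2012).

[18] R. A. Marcus, Rev. Mod. Phys. **65**, 599 (1993).

[19] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators* (Springer, 1987), Chap. 11; B. Helffer and F. Nier, *Hypoelliptic Estimates and Spectral Theory for Fokker–Planck Operators and Witten Laplacians* (Springer, 2005).

[20] I. Csiszár and G. Tusnády, Stat. Decis., Suppl. **1**, 205 (1984); L. Finesso and P. Spreij, Linear Algebra Appl. **416**, 270 (2006).

[21] B. G. Lindsay, Ann. Stat. **11**, 86 (1983).
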